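# Bias-Correction and Efficient Inference for Mixing Time Series with Proportionally Many Regressors: A Sharp Fourth-Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated bias-correction of the ridge estimator leads back to least squares when $p<n$, and least squares can be inconsistent in a time series regression whose dimension $p$ is proportional to the sample size $n$. We study when root-$n$ inference on a linear combination of the population least-squares or ridge coefficients is possible in this regime. The data are assumed to be stationary and exponentially $\beta$-mixing, with a well-conditioned second-moment matrix, bounded moments of all orders in every direction, and bounded long-run variances that do not vanish for the target. We do not assume Gaussianity, linear dynamics or exogeneity. The answer depends on one number $\kappa$, the norm of a long-run fourth-moment operator. If $\limsup\kappa<1$, a correction that uses a fresh part of the sample at every step, averaged over the order of the parts, is root-$n$ asymptotically normal and gives valid confidence intervals. It attains the local minimax risk over nonparametric neighbourhoods, including the constant. If $\liminf\kappa>1$ and a nondegeneracy condition holds, no estimator is root-$n$ consistent uniformly over these neighbourhoods. This can happen with $p/n$ far below one.

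> Since all models are wrong the scientist must be alert to what is importantly wrong. —George E. P. Box (1976, p. 792)

## 1 Introduction

Regressions of one time series on many others are routine in macroeconomics and finance, and ridge estimation is a standard way to fit them when sparsity is not expected. Inference is harder than fitting, because the ridge estimator is biased. Gao and Tsay (2024) asked whether this bias can be removed using the data alone. They proposed to estimate the bias, subtract it, and repeat. For a fixed design of full rank with $p<n$, their iteration removes all the bias and converges to least squares. They carry the conclusion over to autoregressions by the ergodic theorem, an argument that holds $p$ fixed.

This leaves the question open for time series with $p$ comparable to $n$. One cannot condition on the design, since today's error enters tomorrow's regressors. Mikusheva and Sølvsten (2023) showed that least squares can then be inconsistent. The fully corrected ridge estimator inherits this failure, and so do intervals built around it with the standard errors of Newey and West (1987). Two questions arise: (a) can this second bias be removed under assumptions as general as those of the classical theory; and (b) is $p<n$ still the right condition?

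Existing work gives answers in more structured models. Mikusheva and Sølvsten (2023) correct the bias when independent errors feed back linearly into the regressors for finitely many periods. For one period, $p<n/5$ suffices. They allow a nonstationary exogenous component, so neither their model nor ours contains the other. Lahiry and Tieplova (2026) de-bias ridge regression when the regressors are independent Gaussian autoregressions with known coefficients and the noise is exogenous.

More is known for independent observations. Cattaneo, Jansson and Newey (2018) treat proportionally many controls when the regression is approximately correctly specified. Chang, Kuchibhotla and Rinaldo (2023) treat misspecified regressions with $p=o(n^{2/3})$. Chen, Liu and Mukherjee (2024) obtain root-$n$ estimators for Gaussian designs with unknown covariance when the sample covariance is invertible. Lu (2026) finds the minimax rate for $p/n>1$ and designs that are linear transforms of independent entries, and shows that it is slower than root-$n$.

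In this paper we answer both questions for stationary processes under mixing, moment and conditioning assumptions (Assumptions 1–3). The process may be nonlinear and conditionally heteroskedastic, and the regression may be misspecified. The ratio $p/n$ is replaced by the norm $\kappa$ of the operator in (2) below.

There are three contributions. First, when $\limsup\kappa<1$ we construct a root-$n$ asymptotically normal estimator and a consistent estimator of its variance. Second, we show that this variance is the local minimax bound in a model without exogeneity restrictions. The bound is an infinite series whose first term is the classical sandwich formula. Third, when $\liminf\kappa>1$ we show that uniform root-$n$ estimation is impossible near every process that also satisfies a nondegeneracy condition. The threshold is therefore sharp process by process. The boundary case $\kappa\to1$ is not treated.

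Several ingredients have precedents. Estimating a polynomial approximation of an inverse by $U$-statistics is the method of Kong and Valiant (2018), and is related to the higher-order influence functions of Robins et al. (2008). Sums over self-avoiding paths of logarithmic length reach sharp thresholds in Hopkins and Steurer (2017), who compute them by the colour-coding of Alon, Yuster and Zwick (1995). Suppression of crossing pairings is central to Bandeira, Boedihardjo and van Handel (2023). Our variance estimator is the unbiased one for $U$-statistics studied by Wang and Lindsay (2014), and we pass from an information inequality to a minimax bound as in Hodges and Lehmann (1951). The main new steps are a crossing bound that needs only moments of one-dimensional projections (Lemma 2) and an exact integration-by-parts expansion of the score of a least favourable mixture (Lemma 4).

Section 2 presents the method and the theorems. Section 3 works out an example, and Section 4 concludes. All proofs are in the Supplementary Material.

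**Notation:** A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_1$ for the nuclear norm. With $d=p+1$, $e$ is the last coordinate vector of $\mathbb R^d$ and $\Pi=I_d-ee'$. Limits are as $n\to\infty$, and the law of the data may change with $n$.

## 2 Models and Methodology

### 2.1 High-dimensional Time Series Regression

We observe $\zeta_t=(x_t',y_t)'\in\mathbb R^{d}$, $t=1,\dots,n$, from a strictly stationary law $P$. For a chosen penalty $\lambda\ge0$ and a known unit vector $v$, put

$$G=E x_0x_0'+\lambda I_p,\qquad \beta=G^{-1}E x_0y_0,\qquad \theta=v'\beta .$$

When $\lambda=0$, $\beta$ is the coefficient in $y_t=x_t'\beta+\varepsilon_t$ with $Ex_t\varepsilon_t=0$. The regressors may include an intercept and lagged responses. When $\lambda>0$, $\beta$ is the population ridge coefficient. Let $H=E\zeta_0\zeta_0'+\lambda\Pi$. The constants $M\ge1$ and $M_q$ below do not depend on $n$.

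**Assumption 1.** $d\le Mn$, the eigenvalues of $H$ lie in $[1/M,M]$, and $E|a'\zeta_0|^q\le M_q$ for every unit vector $a$ and every $q\ge1$.

Let $\operatorname{mix}(k)$ be the $\beta$-mixing coefficient. It is the total variation distance between the joint law of $(\zeta_t)_{t\le0}$ and $(\zeta_t)_{t\ge k}$ and the product of their laws.

**Assumption 2.** $\operatorname{mix}(k)\le4\exp(-k/\tau_n)$ for all $k\geq1$, where $1\le\tau_n=n^{o(1)}$.

This holds with $\tau_n=O(\log n)$ if $\operatorname{mix}(k)\le n^Mr^k$ for a fixed $r<1$. The mixing coefficients may therefore grow polynomially with the dimension.

To standardise the data, let $s^2=Ey_0^2-\beta'G\beta$ and

$$z_t=B\zeta_t=\begin{pmatrix}G^{-1/2}x_t\\ (y_t-x_t'\beta)/s\end{pmatrix},\qquad u=\frac{1}{\|G^{-1/2}v\|}\begin{pmatrix}G^{-1/2}v\\0\end{pmatrix},\qquad \varsigma=s\|G^{-1/2}v\|.$$

Then $BHB'=I_d$. Define the long-run covariance form

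$$\mathcal C(a_1,a_2,a_3,a_4)=\sum_{k\in\mathbb Z}\operatorname{Cov}\{(a_1'z_0)(a_2'z_0),\,(a_3'z_k)(a_4'z_k)\},\tag{1}$$

and let $\|\mathcal C\|_*$ be the supremum of its absolute value over unit vectors.

**Assumption 3.** $\|\mathcal C\|_*\le M$ and $\mathcal C(u,e,u,e)\ge1/M$.

Let $W,W_1,W_2,\dots$ be independent centred Gaussian symmetric matrices with $E(a_1'Wa_2)(a_3'Wa_4)=\mathcal C(a_1,a_2,a_3,a_4)$. They serve only as notation for (1). On $d\times d$ matrices define

$$\Phi(Q)=\frac1nE(WQW),\qquad \kappa=\sup_{\|Q\|_F=1}\|\Phi(Q)\|_F.\tag{2}$$

Finally, put $V_1=E(u'We)^2$ and

$$V_j=\frac{E\,(u'W_1\cdots W_je+e'W_1\cdots W_ju)^2}{2n^{j-1}}\quad(j\ge2),\qquad V=\varsigma^2\sum_{j\ge1}V_j .\tag{3}$$

The term $\varsigma^2V_1$ is the classical sandwich variance. For independent centred Gaussian observations and $\lambda=0$, we have $\kappa=(d+1)/n$.

### 2.2 Bias-Correction

With sample penalty $\mu$, the estimator of Gao and Tsay (2024) satisfies

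$$\hat\beta_{j}=\hat\beta_{j-1}+(X'X+\mu I_p)^{-1}X'(y-X\hat\beta_{j-1}).$$

Every step uses the same sample. The expansion of the limit therefore contains powers of one sampling error, and these do not have mean zero. To remove them, we replace the matrix inverse by a scalar step $\eta$ and use different observations at each step. Averaging over all orders of use then restores efficiency.

Split the sample into $m$ folds, each of $n_1=\lfloor n/m\rfloor-\lceil\sqrt n\rceil$ consecutive observations, with $\lceil\sqrt n\rceil$ observations left out between folds. Let $\hat G_i$ and $\hat g_i$ be the averages of $x_tx_t'+\lambda I_p$ and $x_ty_t$ over fold $i$.

**Algorithm 1** (Symmetrised bias-correction). *Input:* a step $\eta$, a number of steps $k$, and $m\ge2k$.

1. Set $\hat\beta_\emptyset=0$. For $I\subset\{1,\dots,m\}$ of size $1,\dots,k$ in turn, set
$$\hat\beta_I=\frac1{|I|}\sum_{i\in I}\big\{\hat\beta_{I\setminus i}+\eta(\hat g_i-\hat G_i\hat\beta_{I\setminus i})\big\}.$$
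2. Let $\hat\theta$ be the average of $v'\hat\beta_I$ over all $I$ of size $k$.
3. Let $\hat V$ be $-n$ times the average of $(v'\hat\beta_I-\hat\theta)(v'\hat\beta_{I'}-\hat\theta)$ over all disjoint $I,I'$ of size $k$.

*Output:* $\hat\theta$ and $\hat V$.

For statements about mean squared error we use $\bar\theta$, which is $\hat\theta$ clipped to $[-n,n]$.

### 2.3 Inference

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\kappa\le1-\delta$ for a fixed $\delta\in(0,1)$. There is $C_0=C_0(M,\delta)$ such that, if*

$$0<\eta\le1/M,\qquad \eta k\ge C_0\log n,\qquad C_0k\le m\le n^{o(1)},$$

*then*

$$\frac{\sqrt n(\hat\theta-\theta)}{\sqrt V}\to_dN(0,1),\qquad \frac{\hat V}{V}\to_p1,\qquad \frac{nE(\bar\theta-\theta)^2}{V}\to1 .$$

*Here $V$ is bounded away from zero and infinity. The convergence is uniform over the laws that satisfy these conditions with the same constants and the same $\tau_n$.*

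**Remark 1.** (i) The interval $\hat\theta\pm z_{\alpha/2}(\max\{\hat V,0\}/n)^{1/2}$, with $z_{\alpha/2}$ the normal critical value, has asymptotic coverage $1-\alpha$ uniformly. No bandwidth has to be matched to the serial dependence.

(ii) The choice $\eta=1/\log n$, $k=\lceil\log^3n\rceil$, $m=\lceil\log^4n\rceil$ requires no knowledge of $M$ or $\delta$. If they are known, one can take $m=O(\log n)$. The algorithm then runs in polynomial time, because it visits at most $4^m$ pairs of sets. The degree of the polynomial may be large.

(iii) Raising $\lambda$ replaces $z_t$ by $Kz_t$ with $\|K\|\le1$, and $\Phi(Q)$ by $K\Phi(K'QK)K'$. Hence $\kappa$ is nonincreasing in $\lambda$. For $\lambda>0$ the theorem can apply with $p>n$.

### 2.4 Optimality

Fix any integers $\ell_n=n^{o(1)}$ with $\ell_n/\tau_n\to\infty$. For $0<\rho\le1/2$, let $\mathcal N_n(\rho)$ be the set of stationary laws $\tilde P$ such that:

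- (a) the law of $\zeta_0$ has a density in $[1-\rho,1+\rho]$ with respect to its law under $P$;
- (b) the law of $(\zeta_1,\dots,\zeta_{\ell_n})$ is within $\rho$ in total variation of its law under $P$;
- (c) the form (1), computed under $\tilde P$ with the same matrix $B$, is within $\rho$ of $\mathcal C$ in $\|\cdot\|_*$;
- (d) Assumption 2 holds with $2\ell_n^2$ in place of $\tau_n$.

Infima below are over all estimators $T$ based on the $n$ observations. They may use knowledge of $P$.

**Theorem 2.** *Let Assumptions 1–3 hold and $\kappa\le1-\delta$. For every $\rho\in(0,1/2]$,*

$$\liminf_{n\to\infty}\ \inf_T\sup_{\tilde P\in\mathcal N_n(\rho)}\frac{nE_{\tilde P}\{T-\theta(\tilde P)\}^2}{V}\ge1 .$$

*For $\bar\theta$, tuned as in Theorem 1 with constants $2M$ and $\delta/2$, the upper limit of the same supremum tends to $1$ as $\rho\downarrow0$.*

The next condition prevents the target from being decoupled from the remaining regressors.

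**Assumption 4.** There is an orthogonal projection $\Pi_0$ of rank at least $d-M$ such that $E(a_1'Wu+a_2'We)^2\ge(\|\Pi_0a_1\|^2+\|\Pi_0a_2\|^2)/M$ for all $a_1,a_2\in\mathbb R^d$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) If Assumption 4 holds and $\kappa\ge1+\delta$ for a fixed $\delta>0$, then for every $\rho\in(0,1/2]$ and $L>0$,*

$$\inf_T\sup_{\tilde P\in\mathcal N_n(\rho)}\tilde P\{\sqrt n\,|T-\theta(\tilde P)|>L\}\to1 .$$

*(ii) Whatever the value of $\kappa$, there are $c,c'>0$, depending only on $M$, such that $\eta=1/M$, $k=\lfloor c\log n\rfloor$ and $m=2k$ give $E(\bar\theta-\theta)^2=O(n^{-c'})$.*

**Remark 2.** (i) Under the conditions of part (i), no confidence interval has both a positive coverage level and length $O_p(n^{-1/2})$ uniformly over $\mathcal N_n(\rho)$. By part (ii), estimation at a slower polynomial rate remains possible.

(ii) The neighbourhoods impose no exogeneity. A statistician who knows that the errors are exogenous works in a smaller model and may do better.

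## 3 An Example

Let $\lambda=0$ and $\zeta_t=\sqrt{w_t}\,H^{1/2}\xi_t$, with $H$ well conditioned and $d=O(n)$. The coordinates of $\xi_t$ are independent Gaussian AR(1) processes with unit variance and a fixed coefficient $a\in(-1,1)$. The volatility $w_t\geq 0$ is a fixed stationary process independent of $\xi$. It is exponentially $\beta$-mixing, with mean one and all moments finite. Put

$$c_1=\sum_ka^{2|k|}E(w_0w_k),\qquad c_2=\sum_k\operatorname{Cov}(w_0,w_k).$$

The Gaussian fourth-moment formula gives $E\langle Q,W\rangle^2=2c_1\|Q\|_F^2+c_2(\operatorname{tr}Q)^2$ for symmetric $Q$. The mixing coefficients of $\xi$ are $O(\sqrt d\,|a|^k)$. Thus Assumptions 1–4 hold, and

$$\Phi(Q)=\frac{c_1(\operatorname{tr}Q)I_d+c_1Q'+c_2Q}{n},\qquad \kappa=\frac{c_1p}{n}+O(n^{-1}).$$

Below the threshold, $V=\varsigma^2c_1/(1-\kappa)+o(1)$. The critical ratio $p/n$ is $1/c_1$.

| Autocorrelation $a$ | Volatility $w_t$ | Critical $p/n$ |
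|---|---|---|
| $0$ | constant | $1$ |
| $0$ | independent exponential | $1/2$ |
| $1/2$ | constant | $3/5$ |
| $1/2$ | independent exponential | $3/8$ |

The last two processes have the same autocovariances but different thresholds. The spectral density alone therefore does not determine the threshold.

## 4 Conclusion

Under mixing, moment and conditioning assumptions, the bias of a regression with proportionally many dependent regressors can be removed to root-$n$ accuracy when $\limsup\kappa<1$. The corrected estimator is efficient in the nonparametric model and has a valid standard error. When $\liminf\kappa>1$ and the process is nondegenerate, no procedure achieves that accuracy uniformly near the true law. The behaviour at $\kappa=1$, the exact rate above the threshold, and a fast implementation remain open. Univariate autoregressions of order proportional to $n$ violate Assumption 2 and are not covered.

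---

# Supplementary Material

## A Proofs of the Theorems

The constants $C,c$ may change from line to line. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$.

### A.1 Preliminary bounds

The map $\Phi$ is self-adjoint. Writing a complex matrix $Q$ as a sum of rank-one matrices gives

$$\|\Phi(Q)\|\le C\|\mathcal C\|_*\|Q\|_1/n.\tag{A.1}$$

Thus $\kappa\le C$, and $\|\Phi(a_1a_2')\|_F\le Cn^{-1/2}$ for unit vectors. Let $\Psi_i(Q)=R_iQ\tilde R_i$ with $\|R_i\|,\|\tilde R_i\|\le\gamma$. Apply the Frobenius bound to the first and last factors $\Phi$, or use (A.1) if $l=1$. For complex unit vectors this gives

$$\big|a_1'\{\Phi\Psi_1\Phi\cdots\Psi_{l-1}\Phi(a_2a_3')\}a_4\big|\le C\gamma^{2l-2}\kappa^{(l-2)_+}/n.\tag{A.2}$$

Expanding (3) gives $V_1=nu'\Phi(ee')u$ and

$$V_j=n\{u'\Phi^j(ee')u+u'\Phi^j(eu')e\}\le C\kappa^{j-2}\qquad(j\ge2).\tag{A.3}$$

For fixed $j$ we have two stability properties.

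- **(S1)** A change of size $t\le1$ in $\mathcal C$ changes $\kappa$ and $V_j$ by $O(t)$. This follows from (A.1) applied to the difference.
- **(S2)** Inserting $\Pi$ between any consecutive factors $W_i$ changes the terms of $V_j$ by $O(1/n)$. Between two applications of $\Phi$ in (A.3), the matrix has operator norm $O(1/n)$. Multiplying it by $\Pi$ changes it by $O(1/n)$ in nuclear norm, and (A.1) applies.

Call a signed measure $\mu$ on $(\mathbb R^d)^r$ *moderate* if, for each fixed $q$,

$$\max_{i\le r}\sup_{\|\omega\|=1}\int(1+|\omega'a_i|)^q\,d|\mu|(a_1,\dots,a_r)\le n^{o(1)}.$$

**Lemma 1.** *Let $\Delta$ be the centred average of $z_tz_t'$ over $n_1$ consecutive times. For fixed $r\ge2$, its $r$-th cumulant tensor is $n_1^{1-r}\int a_1a_1'\otimes\cdots\otimes a_ra_r'\,d\mu_r$ with $\mu_r$ moderate. The form defined by $\mu_2$ is within $C\tau_n^2/n_1$ of $\mathcal C$.*

**Proof.** For times $\mathbf t=(t_1,\dots,t_r)$ let

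$$\mu_{\mathbf t}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{S\in\mathcal P}\operatorname{Law}\{(z_{t_i})_{i\in S}\},$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$. The cumulant formula gives the representation with $\mu_r=n_1^{-1}\sum_{\mathbf t}\mu_{\mathbf t}$.

Let $g$ be the largest gap between the ordered times. If $g>0$ and the two sides of this gap were independent, $\mu_{\mathbf t}$ would vanish. Its total variation is therefore at most $C\exp(-g/\tau_n)$. Also, $|\mu_{\mathbf t}|$ is dominated by a bounded combination of measures whose marginals are the law of $z_0$. By Cauchy–Schwarz, its moments are at most $C\exp\{-g/(2\tau_n)\}$. Summing over $\mathbf t$ bounds the moments of $\mu_r$ by $C\tau_n^{r-1}$. For $r=2$, lag $k$ has weight $(1-|k|/n_1)_+$, which gives the last claim. $\square$

### A.2 Words and diagrams

A *word* with letters $A_1,\dots,A_j$ is a multilinear expression

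$$\sqrt n\;\omega'A_1R_1A_2\cdots R_{j-1}A_j\,\tilde\omega,$$

where $\omega,\tilde\omega,R_i$ are deterministic and possibly complex, $\|\omega\|,\|\tilde\omega\|\le1$, and $\|R_i\|\le\gamma\le2$. The main words are

$$w_j=\sqrt n\,u'A_1\Pi A_2\cdots\Pi A_je .$$

A *diagram* consists of finitely many words and a partition of their letters into classes of size at least two. No class may contain two letters of the same word. Each class of size $r$ carries a moderate measure on $(\mathbb R^d)^r$. The *value* of the diagram is found by substituting $a_1a_1',\dots,a_ra_r'$ for the letters of each class, integrating the product of the words, and dividing by $\sqrt n$ once for each letter.

View the classes as vertices, and join the classes of consecutive letters by an edge. There are no loops. The value is then the integral of a product of *kernels*: a factor $a'R\tilde a/\sqrt n$ for each edge and a factor $\omega'a$ for each end of a word.

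A diagram is a *pairing* if every class has size two. In a pairing, each vertex meets four kernels, and two vertices are joined by at most two edges. An edge is *single* if no other edge has the same endpoints, and *double* otherwise.

**Lemma 2.** *(i) A diagram of fixed size has absolute value at most $n^{o(1)}$.*

*(ii) A pairing of fixed size with a single edge has absolute value at most $n^{-1/2+o(1)}$. A pairing without single edges matches the words two by two, letter by letter, in the same or the reverse order.*

*(iii) Take a product of at most two words with $j\le n^{o(1)}$ letters in all, and a conjugate copy of it. Let every class carry the same moderate measure, whose form is within $o(1)$ of $\mathcal C$. Fix $q\ge1/2$ with $\limsup\gamma^2\kappa<q$. Then the sum of the absolute values of the $j!$ pairings between the copies is at most $Cq^j$.*

**Proof.** Write each measure as $K\chi\,d\nu$, with $K=n^{o(1)}$, $|\chi|\le1$ and $\nu$ a moderate probability measure. Under $\nu$, the moments of $\|a_i\|/\sqrt n$ are at most $n^{o(1)}$. Conditioning on one endpoint shows that every kernel has moments at most $n^{o(1)}$. Hölder's inequality gives (i).

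As an operator between $L^2$ spaces, an edge kernel has norm at most $n^{-1/2+o(1)}$, because $\|\int F a\,d\nu\|\le n^{o(1)}\|F\|_{L^2}$.

Call a set $\mathcal M$ of edges *separated* if its edges are disjoint and no other edge has both endpoints among the vertices they cover. In a loopless graph in which each vertex meets at most four kernels,

$$\Big|\int\prod f\prod\chi\Big|\le\prod_{f\in\mathcal M}\|f\|_{L^2\to L^2}\prod_{f\notin\mathcal M}\|f\|_{L^6}.\tag{A.4}$$

To see this, fix the variables at the uncovered vertices. The remaining integral factorises over $\mathcal M$. Each factor is at most an operator norm times the $L^2$ norms of two products of at most three kernels. Bound these by $L^6$ norms in the covered variable. What is left is a product of functions of independent variables, with each variable appearing in at most four functions. By Finner's (1992) inequality, the integral of such a product is at most the product of the $L^4$ norms. This proves (A.4).

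Taking $\mathcal M$ to be one single edge gives the first claim of (ii). If no edge is single, consecutive letters have consecutive partners, which gives the second.

For (iii), let the product have $l\le2$ words. Each copy has $j-l$ edges, so both have the same number $t$ of single edges. The double edges split the vertices into $l+t$ paths, which we call *ladders*. An isolated vertex counts as a ladder. Each ladder is a run of consecutive letters in both copies. A pairing is determined by the single edges of the first copy and by the order and direction of the ladders in the second. The number of pairings with a given $t$ is thus at most

$$j^t(l+t)!\,2^{l+t}\le8(2j^2)^t .$$

If $t=0$, the ladders are whole words. By (A.2) and (S1), the absolute value is at most $Cq^j$.

Let $t\ge1$. In each ladder with $L\ge3$ vertices, integrate out the $L-2$ inner vertices with the original signed measure. Each integration applies $n\Phi$, for the form of that measure, and the edges of the ladder supply a factor $n^{-(L-1)}$. By (A.2), the ladder becomes a kernel between its end vertices, bounded by

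$$Cq^Ln^{-2}\|a_1\|\|a_2\|\|\tilde a_1\|\|\tilde a_2\|.$$

Its $L^6$ norm is at most $q^Ln^{o(1)}$. Shorter ladders are left as they are.

The reduced graph has $O(t)$ vertices. A single edge joins different ladders, so it is still parallel to no other edge. Choosing an edge for $\mathcal M$ excludes at most 24 others. Hence the $2t$ single edges contain a separated set of size at least $2t/25$. By (A.4), the absolute value is at most $q^j(n^{-1/25+o(1)})^t$. Since $j\le n^{o(1)}$, all pairings with $t\ge1$ together contribute $o(q^j)$. $\square$

Part (ii), (A.3), (S1) and (S2) have the following consequence. For fixed $j$ and a moderate measure whose form is within $o(1)$ of $\mathcal C$,

$$\sum\{\text{values of the pairings between two copies of }w_j\}=V_j+o(1).\tag{A.5}$$

This remains true if the factors $\Pi$ are omitted in either copy.

Now let $\Delta_1,\dots,\Delta_m$ be independent copies of $\Delta$, with $m\to\infty$, $m\le n^{o(1)}$ and $mn_1/n\to1$. For a product $w$ of words, let $U[w]$ be its average over all assignments of distinct $\Delta_i$ to its letters. Put $Y_j=U[w_j]$.

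**Lemma 3.** *(i) For a product $w$ of at most two words with $j<m$ letters, and $q$ as in Lemma 2(iii),*

$$E|U[w]|^2\le C\Big\{\frac{qn}{(m-j)n_1}\Big\}^j .$$

*(ii) For fixed $J$, the joint moments of $Y_1,\dots,Y_J$ differ by $o(1)$ from those of independent $N(0,V_j)$ variables. For fixed $j,l$, the variable $Y_jY_l-U[w_jw_l]-V_j1\{j=l\}$ tends to zero in $L^2$.*

**Proof.** Two assignments are uncorrelated unless they use the same indices. Therefore $E|U[w]|^2$ equals $(n/n_1)^j/\{m(m-1)\cdots(m-j+1)\}$ times the sum of the values in Lemma 2(iii). This gives (i).

For (ii), consider a fixed product of averages $U[\cdot]$, with $r$ letters in total, and expand its mean in cumulants. A partition $\mathcal P$ of the letters contributes only if each class has at least two letters and at most one from each average. The letters of a class must share an index, and there are $m^{|\mathcal P|}\{1+O(1/m)\}$ such assignments. By Lemma 1, the contribution of $\mathcal P$ is $n^{|\mathcal P|-r/2}\{1+o(1)\}$ times the value of its diagram.

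By Lemma 2(i), only pairings survive. By Lemma 2(ii) and (A.5), the mean is, up to $o(1)$, a sum over matchings of the words in which no two words of the same average are matched. A matched pair $(w_j,w_l)$ contributes the factor $V_j1\{j=l\}$. For the $Y_j$ this is the Gaussian moment formula.

Finally, let $X=U[w_jw_l]$, $a=V_j1\{j=l\}$ and $D=V_jV_l+a^2$. Up to $o(1)$, the same formula gives

$$EX=0,\quad EY_jY_l=a,\quad EX^2=E(XY_jY_l)=D,\quad EY_j^2Y_l^2=D+a^2 .$$

Hence $E(Y_jY_l-X-a)^2\to0$. $\square$

### A.3 Proof of Theorem 1

The joint law of the folds is within $m\operatorname{mix}(\lceil\sqrt n\rceil)$ in total variation of the product of their laws. This is negligible and $|\bar\theta|\le n$, so we may treat the folds as independent.

Let $\Delta_i$ be the centred average of $z_tz_t'$ over fold $i$. The statistic $\hat\theta$ is the average, over distinct $i_1,\dots,i_k$, of

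$$-(v',0)\prod_{l=1}^k\{I_d-\eta\Pi(H+B^{-1}\Delta_{i_l}B'^{-1})\}\,e .$$

Expand this in the $\Delta_i$. The constant term is

$$\theta_k=\theta-v'(I_p-\eta G)^k\beta.\tag{A.6}$$

After averaging, only the order of the factors $\Delta_i$ in a term matters. Sum the geometric series for the deterministic factors between them. This shows that the part of degree $j\ge1$ is $U[f_j]$, where $f_j$ is the coefficient of $\xi^k$ in

$$(-1)^{j-1}\|G^{-1/2}v\|\;u'R(\xi)A_1R(\xi)A_2\cdots R(\xi)A_j\,r(\xi).$$

Here, with $N(\xi)=\{(1-\xi)I_p+\xi\eta G\}^{-1}$,

$$R(\xi)=\begin{pmatrix}\xi\eta GN(\xi)&0\\0&0\end{pmatrix},\qquad r(\xi)=\frac{s\,e}{1-\xi}+\begin{pmatrix}N(\xi)G^{1/2}\beta\\0\end{pmatrix}.$$

Let $0<a\le1/(4M)$. For $|\xi|\le1+a\eta$ and an eigenvalue $g$ of $G$, we have $|1-\xi(1-\eta g)|\ge\eta(g-a)$. On this disc, therefore,

$$\|R(\xi)\|\le\gamma:=\frac{1+a}{1-aM}\le2,$$

and the only pole of $r$ is at $\xi=1$. On the boundary circle, $\|r(\xi)\|\le C/\eta$. Since $R(1)=\Pi$, Cauchy's formula gives

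$$\sqrt n\,f_j=(-1)^{j-1}\varsigma\,w_j+\int w\,d\pi_j(w),\tag{A.7}$$

where $\pi_j$ is a complex measure on words of length $j$, of total mass at most $C\eta^{-1}(1+a\eta)^{-k}$.

Choose $a$ so small that $\gamma^2(1-\delta)<q:=1-\delta/2$. If $C_0$ is large, then for large $n$ the mass of $\pi_j$ and $|\theta_k-\theta|$ are at most $1/n$. Moreover, Lemma 3(i) gives

$$E|U[w]|^2\le C(1-\delta/4)^j\tag{A.8}$$

for every product of at most two words with $j\le2k$ letters. Consequently,

$$\sqrt n(\hat\theta-\theta)=\varsigma\sum_{j=1}^k(-1)^{j-1}Y_j+o(1)\quad\text{in }L^2 .$$

By (A.8) and (A.3), the terms with $j>J$ in this sum and in $V$ are uniformly small when $J$ is large. Lemma 3(ii) now gives the normal limit and the convergence of the second moment. Clipping does not increase the error, and it changes $\hat\theta$ with probability tending to zero. The claim for $\bar\theta$ follows. The bounds on $V$ come from (A.3) and Assumptions 1 and 3.

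For the variance estimator, use the identity

$$\hat V=n(\hat\theta-\theta_k)^2-n\operatorname*{average}_{I\cap I'=\emptyset}(v'\hat\beta_I-\theta_k)(v'\hat\beta_{I'}-\theta_k).$$

By (A.7) and (A.8),

$$\hat V=\varsigma^2\sum_{j,l=1}^k(-1)^{j+l}\{Y_jY_l-U[w_jw_l]\}+o(1)\quad\text{in }L^1 .$$

The $(j,l)$ term has $L^1$ norm at most $C(1-\delta/4)^{(j+l)/2}$. Lemma 3(ii) therefore gives $\hat V-V\to_p0$. The argument applies to every admissible sequence of laws, which proves uniformity. $\square$

### A.4 A least favourable family

This subsection uses Assumptions 1–3 and no condition on $\kappa$.

**Pieces.** Let $b=\ell_n^2$. A *piece* consists of a geometric length $L\ge1$ with mean $b$ and a stretch $z_1,\dots,z_L$ drawn from $P$. Let $\nu$ be its law, and let $A=\sum_{t\le L}(z_tz_t'-Ez_0z_0')$. The form $b^{-1}\int A\otimes A\,d\nu$ is (1) with lag weights $(1-1/b)^{|k|}$. As in Lemma 1, it comes from a moderate measure and is within $C\tau_n^2/b=o(1)$ of $\mathcal C$.

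**The perturbation.** Fix $J\ge2$ and a bounded sequence $h=h_n>0$. Put

$$S^2=V_1+\dots+V_J,\qquad \epsilon=n^{-1/(4J)},\qquad D_0=\epsilon\operatorname{diag}(1,\dots,J-1),\qquad \mathbf a_0=n^{-1/4}(1,\dots,1)'.$$

Set $\alpha_1=1$, and for $j\geq 2$ define $\alpha_j$ by $\mathbf a_0'D_0^{j-2}\mathbf c_0=hn^{-1/2}\alpha_j$. Choose $\mathbf c_0\in\mathbb R^{J-1}$, by solving a Vandermonde system, so that $\alpha_j=(-1)^{j-1}$ for $2\le j\le J$. Then $\|\mathbf c_0\|\le Chn^{-1/4}\epsilon^{2-J}=O(\epsilon)$, and $\alpha_j=O(\epsilon)$ for each $j>J$.

For $\phi\in[0,\pi]$ let

$$D=\begin{pmatrix}D_0&0\\0&D_0\end{pmatrix},\qquad \mathbf a=\begin{pmatrix}\mathbf a_0\\0\end{pmatrix},\qquad \mathbf c=\begin{pmatrix}\mathbf c_0\cos\phi\\ \mathbf c_0\sin\phi\end{pmatrix},\qquad t_j=-hn^{-1/2}\alpha_j\sin\phi .$$

A dot denotes differentiation in $\phi$. For $j\ge2$,

$$\mathbf c'D^{j-2}\dot{\mathbf c}=0,\qquad \mathbf a'D^{j-2}\dot{\mathbf c}=t_j.\tag{A.9}$$

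Let $\Xi$ be a $d\times2(J-1)$ matrix of independent $N(0,1/n)$ variables, and define a function of a piece by

$$\psi=hn^{-1/2}\cos\phi\;e'Au+u'A\Xi\mathbf a+e'A\Xi\mathbf c+\tfrac12\operatorname{tr}(D\Xi'A\Xi).$$

Let $\mathcal E=\{\|\Xi\|_F\le C_1\}$, with $C_1$ so large that $\Pr(\|\Xi\|_F>x)\le\exp(-cnx^2)$ for $x\ge C_1$. On $\mathcal E$ we have $\|\psi\|_{L^q(\nu)}\le C_q\epsilon b$ for every $q$, and $E_\nu(\psi\mid L)=0$.

Let $\tilde\psi$ be $\psi1\{|\psi|\le\sqrt\epsilon\}$ minus its conditional mean given $L$. Then $|\tilde\psi|\le2\sqrt\epsilon$. Since $\epsilon$ is a fixed negative power of $n$ and $b=n^{o(1)}$, Markov's inequality shows that $\|\psi-\tilde\psi\|_{L^2(\nu)}$ is negligible on $\mathcal E$. Put $d\tilde\nu=(1+\tilde\psi)\,d\nu$. This leaves the law of $L$ unchanged.

**The stationary laws.** Place a cut between consecutive times independently with probability $1/b$. Given the cuts, fill the intervals independently according to $\tilde\nu(\cdot\mid L)$. Call the resulting stationary law $P_{\Xi,\phi}$. For large $n$ and $\Xi\in\mathcal E$ it belongs to $\mathcal N_n(\rho)$, for the following reasons.

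- (a) The density of one observation lies in $[1-2\sqrt\epsilon,1+2\sqrt\epsilon]$.
- (b) The distance between the laws of a window is at most $\ell_n/b+2\sqrt\epsilon$.
- (d) Divide a gap of length $k$ at its midpoint. Regenerate the past using an independent continuation of the construction beyond the midpoint, and do the same for the future. The two copies are independent, and they equal the originals whenever both halves contain a cut. Hence $\operatorname{mix}(k)\le2(1-1/b)^{\lfloor k/2\rfloor}\le4\exp\{-k/(2b)\}$.
- (c) With $\tilde\psi=0$, the long-run form is $b^{-1}\int A\otimes A\,d\nu$. The tilt changes each lag covariance by $O(\sqrt\epsilon)$. By (d), it changes their sum by at most $\sqrt\epsilon\,n^{o(1)}$.

**Reduction to independent pieces.** Let $N=\lceil(n+n^{3/4})/b\rceil$. Except with negligible probability, the sample is covered by the piece containing time 1 and the next $N$ pieces. The latter are independent draws from $\tilde\nu$. Replacing the first piece by an untilted one multiplies any nonnegative expected loss by at most $(1-2\sqrt\epsilon)^{-1}$. Estimators may also be clipped to $[-n,n]$.

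It therefore suffices to prove the lower bounds for randomised estimators $|T|\le n$ based on $N$ independent draws from $\tilde\nu$. Write $E_{\Xi,\phi}$ for expectation in this experiment, and $E_\phi$ for its average over $\Xi$ conditioned on $\mathcal E$.

**Lemma 4.** *Uniformly in $\phi,\phi'\in[0,\pi]$, the following hold.*

*(i) For a number $\theta_*$ that does not depend on $\phi$, $\sqrt n\{\theta(P_{\Xi,\phi})-\theta_*\}-\varsigma hS^2\cos\phi\to0$ in $L^2$, given $\mathcal E$.*

*(ii) For every $T$ with $|T|\le n$, up to a negligible term,*

$$|E_\phi T-E_{\phi'}T|\le\{2hS+o(1)\}\sup_{\Xi\in\mathcal E,\ \varphi}\{\operatorname{Var}_{\Xi,\varphi}T\}^{1/2}.$$

**Proof.** We have $\dot\psi=t_1e'Au+e'A\Xi\dot{\mathbf c}$ and $\nabla_\Xi\psi=A(u\mathbf a'+e\mathbf c'+\Xi D)$. By (A.9),

$$(\nabla_\Xi\psi)D^{j-2}\dot{\mathbf c}=A(t_ju+\Xi D^{j-1}\dot{\mathbf c}).\tag{A.10}$$

For a polynomial $F$ and vectors $x,\mathbf y$ free of $\Xi$, Gaussian integration by parts reads

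$$E_\Xi\{x'\Xi\mathbf y\,F(\Xi)\}=n^{-1}E_\Xi\{x'(\nabla_\Xi F)\mathbf y\}.\tag{A.11}$$

Fix $j_0=4J+1$, so that $\epsilon^{j_0-1}=1/n$. Put $u_j=t_ju$ for $j<j_0$, and $u_{j_0}=t_{j_0}u+\Xi D^{j_0-1}\dot{\mathbf c}$. The extra term has norm $O(\|\Xi\|/n)$.

(i) Let $\Lambda=b^{-1}\int\psi A\,d\nu$. By Assumption 3, $\|\Lambda\|\le C\epsilon(1+\|\Xi\|)^2$. On $\mathcal E$, the law $P_{\Xi,\phi}$ adds $b^{-1}\int\tilde\psi A\,d\nu$ to $Ez_0z_0'$, and this differs negligibly from $\Lambda$. Adding $\Lambda$ changes the target by $\varsigma u'(I+\Pi\Lambda\Pi)^{-1}\Lambda e$. Therefore

$$\theta(P_{\Xi,\phi})=\theta+\varsigma f(\Lambda)+O(1/n),\qquad f(\Lambda)=\sum_{j=1}^{j_0}(-1)^{j-1}u'\Lambda(\Pi\Lambda)^{j-1}e .$$

The gradient of $f(\Lambda)$ in $\Xi$ has norm at most $\epsilon$ times a fixed polynomial in $\|\Xi\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}_\Xi f(\Lambda)=O(\epsilon^2/n)$. It remains to compute the mean.

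Differentiate in $\phi$. Then apply (A.11) and (A.10) repeatedly to the term containing an explicit factor $\Xi$. Each application adds one piece and one derivative of $f$. The result is

$$\frac{d}{d\phi}E_\Xi f(\Lambda)=\sum_{j=1}^{j_0}\frac{n^{1-j}}{b^{j}}E_\Xi\int e'A_1\cdots A_ju_j\;f^{(j)}(\Lambda)[A_1,\dots,A_j]\,d\nu^{\otimes j}.$$

The derivative $f^{(j)}(\Lambda)[A_1,\dots,A_j]$ is $(-1)^{j-1}$ times the sum of $u'A_{\sigma(1)}\Pi\cdots\Pi A_{\sigma(j)}e$ over permutations $\sigma$, plus terms containing a factor $\Lambda$. By Lemma 2(i), those terms and the extra term of $u_{j_0}$ contribute $o(n^{-1/2})$. By (A.5), the right side is thus

$$\sum_{j\le j_0}(-1)^{j-1}t_jV_j+o(n^{-1/2})=-n^{-1/2}hS^2\sin\phi+o(n^{-1/2}).$$

Integrating in $\phi$ proves (i).

(ii) Let $\psi_i$ and $A_i$ refer to piece $i$, and consider the signed density $p_\phi=E_\Xi\prod_{i=1}^N(1+\psi_i)$. Differentiate it, and again apply (A.11) and (A.10) repeatedly. Each application uses up one of the remaining factors $1+\psi_i$. This gives the exact identity

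$$\dot p_\phi=\sum_{j=1}^{j_0}n^{1-j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}E_\Xi\Big\{e'A_{i_1}\cdots A_{i_j}u_j\prod_{i\notin\{i_1,\dots,i_j\}}(1+\psi_i)\Big\}.\tag{A.12}$$

In $p_\phi$ and in (A.12) we may restrict to $\mathcal E$ and replace $\psi_i$ by $\tilde\psi_i$, with negligible error in $L^1(\nu^{\otimes N})$. Indeed, there are polynomially many terms, and each factor $e'A_{i_1}\cdots A_{i_j}u_j$ has $L^1$ norm at most $n^C(1+\|\Xi\|)$. Off $\mathcal E$, the product has $L^1$ norm at most $\exp\{C\epsilon n(1+\|\Xi\|_F^2)\}$, which the Gaussian tail absorbs. On $\mathcal E$, the replacement costs at most $(1+\|\psi-\tilde\psi\|_{L^1})^N-1$, which is negligible.

Put $\tilde A_i=A_i/(1+\tilde\psi_i)$. Up to negligible terms, we now have $\int Tp_\phi\,d\nu^{\otimes N}=E_\phi T$ and

$$\int T\dot p_\phi\,d\nu^{\otimes N}=E_\phi(TF),\qquad F=\sum_{j=1}^{j_0}n^{1-j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}e'\tilde A_{i_1}\cdots\tilde A_{i_j}u_j .$$

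Given $\Xi$, the $\tilde A_i$ are independent with mean $\int A\,d\nu=0$. So $F$ is centred and its terms of different degrees are orthogonal. Moreover,

$$b^{-1}\int\tilde A\otimes\tilde A\,d\tilde\nu=b^{-1}\int\frac{A\otimes A}{1+\tilde\psi}\,d\nu .$$

The matrix $A$ is the integral of $aa'$ against $\sum_{t\le L}\{\delta_{z_t}-\operatorname{Law}(z_0)\}$. Hence the last form differs from $b^{-1}\int A\otimes A\,d\nu$ by $\sqrt\epsilon$ times the form of a moderate measure. Since $Nb/n\to1$, (A.5) and Lemma 2(i) give

$$E_{\Xi,\phi}F^2=\sum_{j\le j_0}nt_j^2V_j+o(1)=h^2S^2\sin^2\phi+o(1),$$

uniformly on $\mathcal E$. Apply Cauchy–Schwarz to the covariance of $T$ and $F$ given $\Xi$, and integrate in $\phi$. As $\int_0^\pi\sin\phi\,d\phi=2$, this proves (ii). $\square$

### A.5 Proof of Theorem 2

Let $R/n$ be the largest mean squared error of $T$ over the family of Section A.4. We may assume that $R$ is bounded. The bias and the standard deviation of $T$ are at most $(R/n)^{1/2}$. Comparing $\phi=0$ with $\phi=\pi$ in Lemma 4 gives

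$$2\varsigma hS^2\le(2hS+2)\sqrt R+o(1).$$

Let $n\to\infty$, then $h\to\infty$, and then $J\to\infty$. Since $S^2\ge1/M$ and the tails of $V$ are uniformly small by (A.3), we obtain $\liminf R/V\ge1$.

For the upper bound, take $\tilde P\in\mathcal N_n(\rho)$. By (a), its standardising matrix is $\{I+O(\rho)\}B$, up to a rotation of the first $p$ coordinates. Such a rotation affects neither $\kappa$ nor $V$. Thus $u$, $\varsigma$ and, by (c), $\mathcal C$ all change by $O(\rho)$. By (S1), Theorem 1 applies uniformly on $\mathcal N_n(\rho)$ when $\rho$ is small. By (S1) and (A.3), $V(\tilde P)/V\to1$ uniformly as $\rho\downarrow0$. $\square$

### A.6 Proof of Theorem 3

(i) We first show that the series (3) grows geometrically. For fixed $j\ge2$, put $X=W_2\cdots W_{j-1}$ and apply Assumption 4 in (3), first to $W_1$ and then to $W_j$. This gives

$$V_j\ge\frac{E\|\Pi_0X\Pi_0\|_F^2}{M^2n^{j-1}}=\frac{\langle\Pi_0,\Phi^{j-2}\Pi_0\rangle}{M^2n}=\frac{\langle I,\Phi^{j-2}I\rangle}{M^2n}+o(1).$$

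A linear map on matrices that preserves positive semidefiniteness has a positive semidefinite eigenvector for its spectral radius (Evans and Høegh-Krohn, 1978). Since $\Phi$ is self-adjoint, its spectral radius is $\kappa$. So there is $Q\succeq0$ with $\|Q\|_F=1$ and $\Phi(Q)=\kappa Q$. By (A.1), $\|Q\|\le Cn^{-1/2}$. As $I\succeq Q/\|Q\|$,

$$\langle I,\Phi^{j-2}I\rangle\ge\kappa^{j-2}/\|Q\|^2\ge cn\kappa^{j-2}.$$

Hence $\liminf_nV_j\ge c(1+\delta)^{j-2}$, with $c$ free of $j$. We can therefore make $\liminf_nS$ as large as we wish by choosing $J$.

Fix $t>0$ and an integer $K\ge2$. Take $h=t/S$, and choose $\phi_1,\dots,\phi_K$ with cosines equally spaced from $-1$ to $1$. By Lemma 4(ii) applied to indicators, the $K$ mixtures are within $t+o(1)$ of one another in total variation. By Lemma 4(i), their targets concentrate within $o(n^{-1/2})$ of points $\theta_1,\dots,\theta_K$ with spacing $2\varsigma tS/\{(K-1)\sqrt n\}$.

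For large $J$, the events $\{\sqrt n|T-\theta_i|\le L+1\}$ are disjoint. One of them has probability at most $1/K$ under the first mixture, and hence at most $1/K+t+o(1)$ under its own. Some law in the family therefore has $\sqrt n|T-\theta(\tilde P)|>L$ with probability at least $1-1/K-t-o(1)$. Let $K\to\infty$ and $t\to0$.

(ii) Use (A.6) and (A.7) with $a=1/(4M)$; these do not require $\kappa<1$. Since $\kappa\le C$, Lemma 3(i) applies with some $q\ge1$ depending only on $M$. With $m=2k$, it gives $E|U[w]|^2\le C(3q)^j$ for $j\le k$. Up to a negligible term,

$$E(\bar\theta-\theta)^2\le C\exp(-2k/M^2)+C(3q)^k/n .$$

Choose $c$ so that $(3q)^k\le\sqrt n$. Both terms then decay polynomially in $n$. $\square$
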